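# Large deviation bounds for small sets in Markov chains of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral tail bounds for the number of visits of a reversible Markov chain to a set $A$ depend only on $\pi(A)$ and on a bound $\lambda$ on the second eigenvalue. We ask what changes when the degree is bounded too, in the sense that every possible move has probability at least $1/d$. We take $d\ge3$ and $2\sqrt{d-1}/d\le\lambda<1$, and consider deviations from the mean by a fixed factor $\beta\neq1$ in the limit $\pi(A)\to0$. The known exponent can then be improved for every $\beta$. Up to an explicit threshold on $\beta$, one can replace $\lambda$ by an explicit $r<\lambda$. If $\lambda\le1-1/d$, the resulting exponent is optimal, and we also find the optimal exponent up to an additive $o(1)$ as $\beta\to\infty$. For Ramanujan graphs of large degree, $r\sim\lambda/2$ and the threshold is about $2\sqrt d$. When $d-1$ is the square of a prime power, there are Ramanujan graphs that attain our exponent below the threshold.

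## 1 Introduction

Consider an irreducible reversible Markov chain $X_1,X_2,\ldots$ on a finite set $V$. Write $P$ for its transition matrix, $\pi$ for its stationary distribution and $\lambda_1$ for its second largest eigenvalue. Fix a set $A$ with $p=\pi(A)>0$, and let $S_l$ be the number of $m\le l$ with $X_m\in A$. We study the event $T_l(\beta)$, defined as $\{S_l\ge\beta pl\}$ if $\beta>1$ and as $\{S_l\le\beta pl\}$ if $0\le\beta<1$.

Gillman [3] gave an exponential bound on its probability. Kahale [6] found the best exponent that follows from $\lambda_1\le\lambda$, by comparison with a two-state chain. Sharp extensions to bounded functions and to general chains are due to León and Perron [8], Rao and Regev [9], and Fan, Jiang and Sun [2]. For $0<s<1$, put

$$\Lambda_s(\theta)=\frac{(1-s)(e^\theta-1)}{1-se^\theta},\qquad J_s(\beta)=\sup_{\theta<\ln(1/s)}\bigl(\beta\theta-\Lambda_s(\theta)\bigr).$$

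When $\beta$ is fixed and $p\to0$, the bound of [6] decays like $\exp(-(J_\lambda(\beta)+o(1))pl)$. The function $\Lambda_\lambda$ appears explicitly in [9].

The chain that attains this exponent enters $A$ from every outside state with probability $(1-\lambda)p$. A random walk on a graph of degree $d$ cannot do this when $p<1/d$. Kahale left open whether his bound is tight for the chains used in applications, which include walks on expanders of bounded degree. This suggests a more precise question: what is the optimal exponent when the degree is prescribed along with the eigenvalue?

Call a chain *$d$-sparse* if $P(u,v)\ge1/d$ whenever $u\ne v$ and $P(u,v)>0$. Random walks on graphs of maximum degree $d$ are examples. Let $d\ge3$ and $2\sqrt{d-1}/d\le\lambda<1$. Put $q=d-1$, and define $t$ and $r$ by

$$t+\frac qt=d\lambda,\quad \sqrt q\le t<q,\qquad r=\frac{t+1}d+\frac{q-t}{dq}.\tag{1}$$

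For integer $t$, the number $r$ is the probability of returning to a $(t+1)$-regular subgraph of an infinite $d$-regular graph whose other edges lead into disjoint trees.

For $d$-sparse chains with $\lambda_1\le\lambda$, and in the limit $p\to0$, we show that $J_\lambda(\beta)$ is never optimal. Up to an explicit threshold $\beta_1$ it can be replaced by $J_r(\beta)$, which is optimal if $t\le q-1$. Under the same condition, the optimal exponent is $\beta\ln(1/\lambda)-C+o(1)$ as $\beta\to\infty$, with an explicit constant $C$. In contrast, $J_\lambda(\beta)=\beta\ln(1/\lambda)-\Theta(\sqrt\beta)$. For finite $\beta>\beta_1$ we obtain only upper and lower bounds.

The closest earlier result that uses the degree is also Kahale's [5]: small sets in Ramanujan graphs induce average degree at most $1+\sqrt{d-1}+o(1)$, about half of what the expander mixing lemma gives. Kamber and Kaufman [7] showed that this is tight, and related density bounds appear in [4]. We take from [5] the idea of applying the spectral hypothesis to a large neighborhood of the set. Those results count edges, whereas we must control all returns to $A$, and hence an eigenvector that need not be constant on $A$. Our main new tools are two inequalities for the Dirichlet form of an arbitrary nonnegative function with small support.

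Section 2 fixes notation, and Section 3 proves the main bound. Section 4 treats large $\beta$ and specializes the results to Ramanujan graphs. The extremal examples are in Section 5.

## 2 Preliminaries

Scalar products and norms are those of $L^2(\pi)$. The Dirichlet form is

$$\mathcal E(f)=\langle f,f-Pf\rangle=\tfrac12\sum_{u,v}\pi(u)P(u,v)(f(u)-f(v))^2.$$

Distinct states $u,v$ are *neighbors* if $P(u,v)>0$, and distances refer to this graph. We write $P_B$ for the restriction of $P$ to $B$, $\chi_B$ for the indicator of $B$, and $\lambda_0(M)$ for the largest eigenvalue of $M$. If $\lambda_1\le s$ with $s\in[0,1]$, and $g$ vanishes outside $B$, then

$$\langle g,Pg\rangle\le s\|g\|^2+(1-s)\langle g,\mathbf 1\rangle^2\le\bigl(s+(1-s)\pi(B)\bigr)\|g\|^2.\tag{2}$$

Let $D_\theta$ be multiplication by $e^{\theta\chi_A}$, and let $\mu(\theta)=\lambda_0(D_\theta P)$. The function $\ln\mu$ is nondecreasing and convex, with value $0$ and slope $p$ at $0$. Rayleigh's principle gives

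$$\mu(\theta)-1=\max_{f\ne0}\frac{(1-e^{-\theta})\|f\chi_A\|^2-\mathcal E(f)}{\langle f,D_\theta^{-1}f\rangle},\tag{3}$$

and the maximum is attained at a positive $f$.

For an initial distribution $\nu$, put $N_\nu=\|\nu/\pi\|\ge1$. As in [6, Lemma 3.2], $\mathrm E\,e^{\theta S_l}=\langle D_\theta^{1/2}\nu/\pi,(D_\theta^{1/2}PD_\theta^{1/2})^{l-1}D_\theta^{1/2}\mathbf 1\rangle$. So if $\theta$ has the sign of $\beta-1$,

$$\Pr[T_l(\beta)]\le\max(1,e^\theta)\,N_\nu\,\mu(\theta)^{l-1}e^{-\theta\beta pl}.\tag{4}$$

Conversely [1, Theorem 3.1.2], for every open set $G$ and every $\tau\in G$,

$$\liminf_{l\to\infty}l^{-1}\ln\Pr[S_l/l\in G]\ge-\sup_\theta\bigl(\tau\theta-\ln\mu(\theta)\bigr).\tag{5}$$

Throughout, $d,\lambda,q,t,r$ are as in Eq. 1; $d$ need not be an integer. Put $\gamma=1-1/q$ and $\kappa=\gamma t/(t-1)>1$. Then

$$1-\lambda=\frac{(t-1)(q-t)}{dt},\qquad 1-r=\frac{\gamma(q-t)}d=\kappa(1-\lambda).$$

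Let $\theta_1=-\ln((2\kappa-1)\lambda)$ and $\theta_2=-\ln\lambda$. For $i=1,2$, define

$$\beta_i=\Lambda_r'(\theta_i),\qquad K_i(\beta)=\sup_{\theta\le\theta_i}\bigl(\beta\theta-\Lambda_r(\theta)\bigr).$$

Each $\Lambda_s$ is strictly convex, with value $0$ and slope $1$ at $0$. Hence $K_i=J_r$ on $[0,\beta_i]$, and $K_i<J_r$ beyond $\beta_i$. Also $J_s(0)=1-s$.

We say that $J$ is *admissible* for $\beta$ if, for every $\delta>0$, there are $c,p_0>0$ such that

$$\Pr[T_l(\beta)]\le c\,N_\nu\,e^{-(J-\delta)pl}$$

for all $d$-sparse chains with $\lambda_1\le\lambda$, all sets with $p\le p_0$, all $\nu$ and all $l\ge1$. The optimal exponent $J^*(\beta)$ is the supremum of the admissible numbers. Nonpositive numbers are admissible, and so are limits of admissible numbers.

## 3 Proof of main result

**Theorem 3.1** *Let $\beta\ge0$, $\beta\ne1$. Then $K_1(\beta)$ is admissible. In particular, $J_r(\beta)$ is admissible if $\beta\le\beta_1$. Moreover, $J^*(\beta)>J_\lambda(\beta)$ for every such $\beta\ge 0$, including those above $\beta_1$.*

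The proof takes four lemmas. The first constructs a positive function whose ratio across an edge is at most $t$, as in Harnack's inequality on a regular tree. The second and third use these ratios to distribute the Dirichlet form among the states. The fourth turns the resulting inequality into a bound on $\mu(\theta)$.

In the lemmas of Sections 3 and 4, the chain is $d$-sparse and satisfies $\lambda_1\le\lambda-2\eta$, where $0<2\eta\le\lambda$. Put $R=\lceil1/\eta\rceil+1$ and $\epsilon=\frac\eta2(d+1)^{-R}$. A function $w$ is *small* if $w\ge0$ and its support has measure at most $\epsilon$.

**Lemma 3.2** *If $\pi(W)\le\epsilon$, there is a function $h\ge0$ such that, for every $u\in W$, we have $h(u)>0$, $Ph(u)\le\lambda h(u)$, and $1/t\le h(v)/h(u)\le t$ for all neighbors $v$ of $u$.*

**Proof** Let $W_j$ be the set of states within distance $j$ of $W$. Each state of $W_{j+1}\setminus W_j$ moves to $W_j$ with probability at least $1/d$, so stationarity gives $\pi(W_{j+1})\le(d+1)\pi(W_j)$. Thus $B=W_R$ has measure at most $\eta/2$, and $\lambda_0(P_B)<\lambda-\eta$ by Eq. 2. The function

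$$h=\sum_{i\ge0}(\lambda-\eta)^{-i}P_B^i\chi_B,$$

extended by zero, is positive on $B$ and satisfies $Ph\le(\lambda-\eta)h$ there.

For $j\le R$, let $M_j$ be the maximum of $t$ and of all ratios $h(v)/h(u)$ with $u\in W_j$ and $v$ a neighbor of $u$. Sparsity gives $M_R\le d$. If $u\in W_{j-1}$, then $h\ge h(u)/M_j$ at $u$ and at all its neighbors. For any neighbor $v$, therefore,

$$(\lambda-\eta)h(u)\ge\frac{h(u)}{M_j}+\frac1d\Bigl(h(v)-\frac{h(u)}{M_j}\Bigr).$$

So $h(v)/h(u)\le d\lambda-q/M_j-d\eta$. Since $M_j\ge t\ge\sqrt q$, we have $d\lambda\le M_j+q/M_j$. Hence $M_{j-1}\le\max(t,M_j-d\eta)$, and $M_1=t$. This bounds the ratio in both directions on every edge that meets $W$. $\Box$

Let $w$ be small, apply the lemma to its support $W$, and put $\rho_{uv}=h(v)/h(u)$. Give each state $u$ a *charge* $\phi_u(\rho)$, a nonincreasing affine function of $\rho$ that is identically zero if $u\notin W$. Suppose that

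$$(w(u)-w(v))^2\ge\phi_u(\rho)+\phi_v(1/\rho)\quad\text{for all }u,v\text{ and all }\rho\in[1/t,t].\tag{6}$$

Use this with $\rho=\rho_{uv}$ and sum. By reversibility, and since $\sum_vP(u,v)\rho_{uv}\le\lambda$ on $W$,

$$\mathcal E(w)\ge\sum_{u\in W}\pi(u)\sum_vP(u,v)\phi_u(\rho_{uv})\ge\sum_u\pi(u)\phi_u(\lambda).\tag{7}$$

To describe the charges, write

$$\rho'=\frac1\rho,\qquad\omega=\frac{t\rho-1}{t^2-1},\qquad\omega'=\frac{t\rho'-1}{t^2-1}.$$

Then $\omega,\omega'\in[0,1]$ and

$$\omega+\omega'+(t^2-1)\omega\omega'=1.\tag{8}$$

States where $w$ is low will receive the charge $\psi(w,\rho)=\gamma(1-d\omega)w^2$. Since $\omega=1/d$ when $\rho=\lambda$, these states contribute zero to Eq. 7.

**Lemma 3.3** *If $w\ge w'\ge0$ are numbers and $\rho\in[1/t,t]$, then*

$$(w-w')^2\ge\kappa(1-\rho)w^2+\psi(w',\rho')\ge\psi(w,\rho)+\psi(w',\rho').$$

**Proof** We have $\kappa(1-\rho)=\gamma(1-(t+1)\omega)$ and $t+1\le d$. Thus $\psi(w,\rho)\le\kappa(1-\rho)w^2$, which is the second inequality. If $\rho\ge1$, the same bound shows that the middle expression is at most $\kappa(2-\rho-\rho')w^2\le0$.

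Let $\rho\le1$, so that $\omega'\ge1/(t+1)$. The difference between the first two expressions is $aw^2-2ww'+bw'^2$, where

$$qa=1+(q-1)(t+1)\omega,\qquad qb=1+(q-1)d\omega'.$$

Expanding and using Eq. 8,

$$q^2(ab-1)=(q-1)(q-t)\,\omega\,\bigl(d(t+1)\omega'-1\bigr)\ge0.$$

The quadratic form is therefore nonnegative. $\Box$

**Lemma 3.4** *Let $w$ be small, and let $U=\{w>a\}$ with $a\ge0$. For every real $m$ and $1\le k\le\kappa$,*

$$\mathcal E(w)\ge\sum_{u\in U}\pi(u)\Bigl[k(1-\lambda)w(u)^2-(k-1)(1+\lambda)(w(u)-m)^2\Bigr].$$

**Proof** For real $x,x'$ we have $2|xx'|\le\rho x^2+\rho'x'^2$, that is,

$$(1-\rho)x^2+(1-\rho')x'^2\le(x-x')^2\le(1+\rho)x^2+(1+\rho')x'^2.\tag{9}$$

The claim is affine in $k$, so only the endpoints need proof. For $k=1$, use the charge $(1-\rho)w^2$ at every state.

For $k=\kappa$, use $\psi(w,\rho)$ outside $U$, and on $U$ use

$$\kappa(1-\rho)w^2-(\kappa-1)(1+\rho)(w-m)^2.$$

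If at least one of $u,v$ is outside $U$, Eq. 6 follows from Lemma 3.3. If both are in $U$, with values $w$ and $w'$, write

$$(w-w')^2=\kappa(w-w')^2-(\kappa-1)\bigl((w-m)-(w'-m)\bigr)^2.$$

Apply the left half of Eq. 9 to the first term and the right half to the second. This proves Eq. 6, and Eq. 7 gives the claim. $\Box$

**Lemma 3.5** *Let $\theta$ and $L$ be nonzero numbers with the same sign $\sigma$. Suppose that*

$$\mathcal E(w)\ge\sum_{u\in A}\pi(u)\Bigl[(1-e^{-\theta})(c+\sigma w(u))^2-Lc^2\Bigr]\tag{10}$$

*for every $c>0$ and every small $w$ with $c+\sigma w>0$. Then $\mu(\theta)\le1+Lp+O(p^2)$ as $p\to0$, with constants depending only on $d,\lambda,\eta,\theta,L$.*

**Proof** Let $f>0$ attain the maximum in Eq. 3, with $\langle f,D_\theta^{-1}f\rangle=1$. Choose a value $c$ of $f$ such that

$$\pi\{\sigma(f-c)>0\}\le\epsilon\le\pi\{\sigma(f-c)\ge0\}.$$

Let $w$ and $g$ be the positive and negative parts of $\sigma(f-c)$. Then $w$ is small, $c+\sigma w>0$, and $\mathcal E(f)\ge\mathcal E(w)+\mathcal E(g)$. For either sign, $(1-e^{-\theta})f^2\le(1-e^{-\theta})(c+\sigma w)^2$. Since $g$ vanishes on a set of measure at least $\epsilon$, Eq. 2 gives $\mathcal E(g)\ge(1-\lambda)\epsilon\|g\|^2$. By Eqs. 3 and 10,

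$$\mu(\theta)-1\le Lpc^2-(1-\lambda)\epsilon\|g\|^2.$$

In the norm $\langle\cdot,D_\theta^{-1}\cdot\rangle^{1/2}$, let $b$ be the norm of $\mathbf 1$ and $x$ that of $g$. Then $b^2=1+O(p)$ and $\|g\|^2\ge e^{-|\theta|}x^2$. If $\sigma=1$, then $c\le f+g$, so $cb\le1+x$. If $\sigma=-1$, then $f\le c+g$, so $cb\ge1-x$ and $c^2b^2\ge1-2x$. In both cases,

$$\mu(\theta)-1\le\frac p{b^2}\bigl(L+2|L|x+|L|x^2\bigr)-(1-\lambda)\epsilon e^{-|\theta|}x^2.$$

For small $p$, the maximum of the right-hand side over $x$ is $Lp+O(p^2)$. $\Box$

**Proof of Theorem 3.1** Let $1<k\le\kappa$, $s=1-k(1-\lambda)$ and $y=e^{-\theta}>(2k-1)\lambda$. We claim that $\beta\theta-\Lambda_s(\theta)$ is admissible. We may assume that $\theta$ has the sign $\sigma$ of $\beta-1$, since otherwise this number is nonpositive.

First suppose that $\lambda_1\le\lambda-2\eta$. The condition on $y$ says that $y-s>(k-1)(1+\lambda)$. With $m=c|1-y|/(y-s)$, we have the identity

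$$(1-y)(c+\sigma w)^2-\Lambda_s(\theta)c^2=(1-s)w^2-(y-s)(w-m)^2.$$

The right-hand side is negative at $w=0$, and is at most the bracket in Lemma 3.4. The left-hand side increases with $w$ as long as $c+\sigma w>0$. So the states where it is positive form a set $U=\{w>a\}$ with $a\ge0$. Its $\pi$-weighted sum over $A$ is at most its sum over $U$, which is at most $\mathcal E(w)$. Thus Eq. 10 holds with $L=\Lambda_s(\theta)$, and $\mu(\theta)\le1+\Lambda_s(\theta)p+O(p^2)$.

For chains with $\lambda_1\le\lambda$, apply this with $\lambda'=\lambda+2\eta$ in place of $\lambda$ and $k'=\min(k,\kappa(\lambda'))$ in place of $k$. For small $\eta$ we still have $y>(2k'-1)\lambda'$. By Eq. 4, $\beta\theta-\Lambda_{s'}(\theta)$ is admissible, where $s'=1-k'(1-\lambda')$. Letting $\eta\to0$ proves the claim.

Taking $k=\kappa$ and the supremum over $\theta<\theta_1$ shows that $K_1(\beta)$ is admissible. In particular $J^*(0)\ge1-r>J_\lambda(0)$. For $\beta>0$, the supremum defining $J_\lambda(\beta)$ is attained at some $\theta\neq0$ with $y>\lambda$. Choose $k\in(1,\kappa]$ with $(2k-1)\lambda<y$. Then $s<\lambda$, and $\partial\Lambda_s(\theta)/\partial s=(1-y)^2/(y-s)^2>0$. Hence $\beta\theta-\Lambda_s(\theta)>J_\lambda(\beta)$. $\Box$

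## 4 Other bounds

The function $\Lambda_\lambda$ has a pole at $\theta_2$. For sparse chains it can be replaced near that point by a constant, which gives a better bound for large $\beta$. Put

$$F=\frac{q-1}{q-t}>1,\qquad C=\frac{(t-1)(q-1)F}{d}=(1-\lambda)tF^2.$$

**Theorem 4.1** *For every $\beta>1$, the number $\beta\ln(1/\lambda)-C$ is admissible.*

**Lemma 4.2** *If $w$ is small and $c>0$, then*

$$\mathcal E(w)\ge\sum_u\pi(u)\max\bigl(0,\,(1-\lambda)(c+w(u))^2-Cc^2\bigr).$$

**Proof** By homogeneity take $c=1$. Put $f=1+w$, $f_*=\sqrt tF$ and $U=\{f>f_*\}$. Use the charge $\psi(w,\rho)$ outside $U$, and on $U$ use

$$\xi(f,\rho)=(1-\rho)f^2-(t-1)F(1-2\omega).$$

Its slope in $\rho$ is $2tF/(t+1)-f^2$, which is negative for $f\ge f_*$. Also $\xi(f,\lambda)=(1-\lambda)f^2-C$, which is positive exactly on $U$. It remains to check Eq. 6.

For two states outside $U$, use Lemma 3.3. By Eqs. 8 and 9, for all $f,f'$,

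$$(f-f')^2\ge\xi(f,\rho)+\xi(f',\rho')+2(t-1)F\omega(t\rho'-1).\tag{11}$$

This settles the case of two states in $U$. We are left with $f>f_*\ge f'\ge1$.

Suppose that $\rho\le1$. We have

$$\psi(f'-1,\rho')-\xi(f',\rho')=(1-\omega')\frac{q-t}{qt}(f'-tF)^2-\omega'(q-t)(f'-F)^2,$$

because both sides are affine in $\omega'$ and agree at $0$ and $1$. Now $1-\omega'=t\rho'\omega$ and $|f'-tF|\le tF-1=q(t-1)/(q-t)$. Since $q\ge2$ and $\rho'\ge1$, the difference is at most

$$\frac{q(t-1)^2}{q-t}\rho'\omega\le2(t-1)^2F\rho'\omega\le2(t-1)F\omega(t\rho'-1).$$

So Eq. 6 follows from Eq. 11.

Suppose that $\rho\ge1$. We show that the sum of the two charges is nonpositive. Both $\xi(f_*,\cdot)$ and $\psi(f_*-1,\cdot)$ vanish at $\lambda$. Call their slopes $-a$ and $-b$, where $a,b>0$. Then

$$\xi(f,\rho)\le a(\lambda-\rho)\le0,\qquad\psi(f'-1,\rho')\le\max\bigl(0,b(\lambda-\rho')\bigr),$$

so we may assume $\rho'<\lambda$. Put $z=q/t\in(1,t]$. Evaluating the two affine functions at $1/t$ gives

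$$\frac ba=\frac{\gamma(\sqrt tF-1)^2}{(t-1)F(F-1)}=\frac{(q+\sqrt t)^2}{q(1+\sqrt t)^2}\le z.$$

Moreover $\lambda=\frac{t+z}{1+tz}\le\frac{2z}{1+z^2}\le\frac{2\sqrt z}{1+z}$. The sum of the charges is therefore at most

$$a\bigl(\lambda(1+z)-\rho-z/\rho\bigr)\le a\bigl(\lambda(1+z)-2\sqrt z\bigr)\le0.\qquad\Box$$

**Proof of Theorem 4.1** Lemma 4.2 gives Eq. 10 with $\theta=-\ln\lambda$ and $L=C$. Apply it and Lemma 3.5 with $\lambda'=\lambda+2\eta$ in place of $\lambda$. By Eq. 4, $\beta\ln(1/\lambda')-C(\lambda')$ is admissible. Let $\eta\to0$. $\Box$

### 4.1 An application to sampling on Ramanujan graphs

For a $d$-regular Ramanujan graph we may take $t=\sqrt{d-1}$ and $\lambda=2t/d$. Then $\kappa=1+1/t$, and

$$r=\frac{t+2-1/t}d,\quad\beta_1=\frac{2(t+2)(t-1)^4}{d(t+1)^2},\quad\beta_2=\frac{2t(t+1)^2}d,\quad C=\frac{(d-2)^2}{dt}.$$

The case $\beta=0$ bounds the probability that a walk misses a set of witnesses of small density. For every $d\ge3$, Theorem 3.1 multiplies the exponent given by [6, Theorem 4.3] by $1+1/\sqrt{d-1}$. This factor is about $1.71$ for cubic graphs.

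We have $\beta_1>1$ exactly when $d>10$. For example, when $d=17$ and $\beta=2$, the exponent rises from $J_\lambda(2)\approx0.125$ to $J_r(2)\approx0.174$. As $d\to\infty$, we have $r\sim\lambda/2$ and $\beta_1\sim\beta_2\sim2\sqrt d$.

For $\beta\ge\beta_1$, we have $K_2-K_1\le\beta(\theta_2-\theta_1)=\beta\ln(1+2/t)$. Also $K_1\ge\beta(\theta_1-1)$, because $\Lambda_r\le\Lambda_r'$. Theorem 5.1 below thus shows that $J^*=\bigl(1+O(1/(\sqrt d\ln d))\bigr)K_1$, uniformly in $\beta$.

## 5 Tightness of bounds

The first theorem uses birth-and-death chains in place of the two-state chain of [6]. Its hypothesis holds if $\lambda\le1-1/d$, and also if $\lambda=2\sqrt{d-1}/d$ and $d\ge4$.

**Theorem 5.1** *Suppose that $t\le q-1$. Then $J^*(\beta)\le K_2(\beta)$ for all $\beta\ge0$, $\beta\neq1$. Consequently $J^*(\beta)=J_r(\beta)$ for $\beta\le\beta_1$, and $J^*(\beta)<J_r(\beta)$ for $\beta>\beta_2$. Moreover,*

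$$J^*(\beta)=\beta\ln(1/\lambda)-C+o(1)\quad\text{as }\beta\to\infty.$$

**Theorem 5.2** *Let $t$ be a prime power, $d=t^2+1$ and $\lambda=2t/d$. No number larger than $J_r(\beta)$ is admissible, even if only random walks on $d$-regular Ramanujan graphs are allowed.*

The next two lemmas concern a sequence of $d$-sparse chains with $\lambda_1\le\lambda$, and sets $A$ with $p\to0$.

**Lemma 5.3** *Suppose that $\liminf p^{-1}\ln\mu(\theta)\ge\Psi(\theta)$ for all $\theta$, where $\Psi:\mathbb R\to(-\infty,\infty]$ is left-continuous. Let $\beta$ lie strictly between $1$ and $b$, and suppose that $b\theta'<\Psi(\theta')$ for some $\theta'$ with the sign of $b-1$. If $J$ is admissible for $\beta$ on this sequence, then*

$$J\le\sup_{\theta(b-1)\ge0}\bigl(b\theta-\Psi(\theta)\bigr).$$

**Proof** Put $H(\theta)=b\theta-p^{-1}\ln\mu(\theta)$. By Eq. 5 with $\tau=bp$, we have $J\le\liminf\,(\sup_\theta H)$. The function $H$ is concave, has value $0$ and slope $b-1$ at $0$, and is eventually negative at $\theta'$. So it has a maximizer between $0$ and $\theta'$. Pass to a subsequence along which the maximizers converge to $\theta^*$. Since $\mu$ is nondecreasing, the maxima have limit superior at most $b\theta^*-\Psi(\theta^*-\delta)$ for each $\delta>0$. Let $\delta\to0$. $\Box$

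**Lemma 5.4** *Let $A_0\subseteq A$ with $\pi(A_0)\sim p$, and let $V_i$ be the set of states at distance $i$ from $A_0$. Suppose that, for every $i\ge0$,*

$$\sum_{u\in V_i,\,v\in V_{i+1}}\pi(u)P(u,v)\le Q_i:=\frac{(q-t)q^i}d\,\pi(A_0).$$

*Then $\liminf p^{-1}\ln\mu(\theta)\ge\Lambda_r(\theta)$ for $\theta<\ln(1/r)$. If $A=A_0$, no number larger than $1-r$ is admissible for $\beta=0$ on this sequence.*

**Proof** Fix $x$ and let $f=1+xq^{-i}$ on $V_i$. Sparsity gives $\pi(V_{i+1})\le dQ_i$, so $\|f-1\|^2=O(p)$ and $\langle f,D_\theta^{-1}f\rangle\to1$. Also $\|f\chi_A\|^2=((1+x)^2+o(1))p$, and

$$\mathcal E(f)\le x^2\gamma^2\sum_iQ_iq^{-2i}=x^2(1-r)\pi(A_0).$$

Put $y=e^{-\theta}$. By Eq. 3, the limit inferior is at least $(1-y)(1+x)^2-(1-r)x^2$. This equals $\Lambda_r(\theta)$ when $x=(1-y)/(y-r)$.

If $A=A_0$ and $x=-1$, then $f$ vanishes on $A$. So $\lambda_0(P_{V\setminus A})\ge1-(1-r+o(1))p$. From a stationary start, $\Pr[S_l=0]$ is at least a constant times $\lambda_0(P_{V\setminus A})^l$, because $\chi_{V\setminus A}$ dominates a multiple of a nonnegative Perron vector. $\Box$

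**Proof of Theorem 5.1** Take two paths $a_0,\ldots,a_m$ and $b_0,\ldots,b_{2m}$, and identify $a_m$ with $b_{2m}$. We call this state the center. On either path $x_0,x_1,\ldots$, away from the center, set

$$P(x_0,x_0)=\frac{t+1}d,\qquad P(x_0,x_1)=\frac{q-t}d,$$

$$P(x_i,x_{i-1})=\frac1d,\qquad P(x_i,x_{i+1})=\frac qd\quad(i\ge1).$$

The center moves to each of its two neighbors with probability $1/d$, and otherwise stays. This chain is reversible, and it is $d$-sparse because $t\le q-1$. On each path, $\pi(x_i)=(q-t)q^{i-1}\pi(x_0)$ for $i\ge1$. Thus $\pi(a_0)\to0$ as $m\to\infty$, and $\pi(b_0)=q^{-m}\pi(a_0)$.

The sequence $h_i=t^{-i}$ solves $Ph=\lambda h$ along each path. Deleting the center therefore leaves a matrix with largest eigenvalue at most $\lambda$, and interlacing gives $\lambda_1\le\lambda$.

Let $n=\lfloor m/2\rfloor$ and $B=\{b_0,\ldots,b_n\}$, so that $\pi(B)=o(\pi(a_0))$. Define $g(b_i)=(1-i/n)h_i$ on $B$, and $g=0$ elsewhere. Since $Ph=\lambda h$ and $t^2\ge q$,

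$$\lambda\|g\|^2-\langle g,Pg\rangle=\frac1{n^2}\sum_{i<n}\pi(b_i)P(b_i,b_{i+1})h_ih_{i+1}\le\frac{\pi(b_0)}n\le\frac{\|g\|^2}n.$$

If $A\supseteq B$, it follows that $\mu(\theta)\ge e^\theta(\lambda-1/n)$. Hence, provided $p\to0$,

$$p^{-1}\ln\mu(\theta)\to\infty\quad\text{for }\theta>\theta_2.\tag{12}$$

The set $A_0=\{a_0\}$ satisfies the hypothesis of Lemma 5.4: the flows equal $Q_i$ up to the center and do not increase afterwards. Taking $A=A_0$ gives $J^*(0)\le1-r=K_2(0)$. For $\beta>0$, take $A=A_0\cup B$. By Lemma 5.4 and Eq. 12, Lemma 5.3 applies with $\Psi=\Lambda_r$ on $(-\infty,\theta_2]$ and $\Psi=\infty$ beyond. It gives $J^*(\beta)\le K_2(b)$ whenever $b>0$ and $\beta$ lies strictly between $1$ and $b$. Letting $b\to\beta$ proves the first assertion. Its two consequences follow from Theorem 3.1 and the properties of $K_2$ in Section 2.

For the last assertion, fix $j$ and take $A=\{a_0,\ldots,a_j\}\cup B$. At distance $i$ from $a_0$, let $f$ take the value

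$$f_i=Ft^{j+1-i}\quad(i\le j+1),\qquad f_i=1+(tF-1)q^{j-i}\quad(i\ge j).$$

The formulas agree where they overlap. With $Q_{-1}=0$, the quantity $Q_i(f_i-f_{i+1})-Q_{i-1}(f_{i-1}-f_i)$ equals $(1-\lambda)\pi(a_i)f_i$ for $i\le j$, and is zero for $i>j$. Summing it with weights $1$, and then with weights $f_i-1$, gives

$$(1-\lambda)\sum_{i\le j}\pi(a_i)f_i=(t-1)FQ_j,$$

$$\mathcal E(f)\le\sum_{i\ge0}Q_i(f_i-f_{i+1})^2=(1-\lambda)\sum_{i\le j}\pi(a_i)f_i(f_i-1).$$

Put $\bar p=\sum_{i\le j}\pi(a_i)$, $C_j=(t-1)FQ_j/\bar p$ and $Z_j=\sum_{i\le j}\pi(a_i)f_i^2/\bar p$. The numbers $C_j$ and $Z_j$ do not depend on $m$ once $m$ is large, and $\mathcal E(f)\le((1-\lambda)Z_j-C_j)\bar p$. As $m\to\infty$, we have $\bar p\sim p$ and $\|f-1\|^2=O(p)$. By Eqs. 3 and 12, Lemma 5.3 applies with

$$\Psi(\theta)=C_j-(e^{-\theta}-\lambda)Z_j\quad(\theta\le\theta_2),$$

and $\Psi=\infty$ beyond. If $b\ge Z_j$, then $b\theta-\Psi(\theta)$ is nondecreasing on $[0,\theta_2]$. So $J^*(\beta)\le\beta\theta_2-C_j$ for $\beta\ge Z_j$. As $j\to\infty$, we have $Q_j/\bar p\to(q-1)/d$, and hence $C_j\to C$. Theorem 4.1 supplies the matching lower bound. $\Box$

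**Proof of Theorem 5.2** Kamber and Kaufman [7, Theorem 1.7] construct, for each prime power $t$, an infinite family of $(t^2+1)$-regular Ramanujan graphs, each with a $(t+1)$-regular induced subgraph on $O(\sqrt{|V|})$ vertices. Let $A=A_0$ be its vertex set, so that $p\to0$. Exactly $(q-t)|A|$ edges leave $A$. Every vertex at distance $i\ge1$ has at least one edge towards $A$ and at most $q$ edges away from it. So Lemma 5.4 applies, and settles $\beta=0$.

For $\beta>0$, use Lemma 5.3 with $\Psi=\Lambda_r$, extended by $\infty$ for $\theta\ge\ln(1/r)$. The extension is valid because $\mu$ is nondecreasing. This bounds every admissible number by $J_r(b)$, and we let $b\to\beta$. $\Box$

## 6 Conclusion

For small sets, a bound on the degree improves the spectral exponent at every deviation factor. The examples show two mechanisms. For moderate $\beta$, the extra visits come from returns to a dense core, each with probability $r$. For large $\beta$, the chain also makes long stays in a part of $A$ of negligible measure, at a cost of $\lambda$ per step.

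We have not determined $J^*(\beta)$ exactly for finite $\beta>\beta_1$. At the Ramanujan value of $\lambda$ with $d\le10$, this range includes the whole upper tail. Tightness is proved for sparse chains when $t\le q-1$, but for unweighted graphs only in the setting of Theorem 5.2. Our threshold $p_0$ is also very small, and it would be useful to know the optimal exponent for each fixed $p<1/d$.
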